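# Which Labels make Interpolating Polynomials overfit?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Segert [Seg24] showed that the Lagrange interpolant of noisy data at $n$ evenly-spaced points has integrated variance at least $Ce^{\delta n}$, where $\delta=3/2-\log 4\approx0.114$. He also gave a similar bound for random points. These bounds are averages over Gaussian noise. They cannot hold for every real data vector, since the data might lie on a line. But labels often come from a fixed finite set, such as classes, ratings, or bounded measurements with a fixed number of digits. Can a lucky cancellation ever rescue such a data set?

We determine the exponential growth rate of the interpolant for *every* labelling from a fixed finite set.

**At evenly-spaced points, a squared norm below $(4-\epsilon)^n$ forces the labels to be exactly periodic around the centre, once $n$ is large.** In that case we find the norm up to a polynomial factor. For integer labels, the growth is subexponential only for the patterns $a+b\cos(\pi j/3)+c\sin(\pi j/3)$, altered at $o(n)$ points at the two ends.

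For iid points from a density on $[0,1]$ bounded above and away from zero, the periodic exceptions disappear. **Almost surely, for all labellings at once, the growth rate depends only on where the label changes.** This includes labellings chosen after seeing the points.

The classical sharp results concern worst-case or special data. The worst-case amplification at evenly-spaced points is $2^{n+o(n)}$, and a single sinusoid needs six points per wavelength; see Trefethen and Weideman [TW91] for both results and their history. Doyle and Hyde [DH22] used the pattern $1,1,0,-1,-1,0$ in arithmetic dynamics.

The closest work on all labellings concerns the *degree* of the interpolant. See von zur Gathen and Roche [GR97] and, recently, Sun and Wang [SW26], whose argument passes through cyclotomic recurrences. Degree does not determine size: the pattern above has degree at least $n-1$ and only polynomial size. Our periodicity step uses a theorem of Szegő and Helson, in the uniform form due to Borichev, Sodin and Weiss [BSW17]. We know of no earlier determination of the size for all labellings.

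## 2 Evenly-spaced points

Fix a finite set $A\subset\mathbb R$. If $\hat f_y$ is the Lagrange interpolant of labels $y_j\in A$ at given points of $[0,1]$, we define its **size** as
$$\mathcal E(y)=1+\int_0^1\hat f_y(x)^2\,dx .$$
For any fixed bounded target $f$, this is within a constant factor of $1+\int_0^1(\hat f_y-f)^2$. Rescaling $A$ changes $\mathcal E$ by a bounded factor. In the proofs we therefore assume that distinct elements of $A$ differ by at least $1$, and that $A\subset[-M,M]$ with $M\ge1$.

In this section the points are $j/n$ for $0\le j\le n$. Put $p_y(x)=\hat f_y(x/n)$, so that $p_y(j)=y_j$, and write $\|p\|=\max_{[0,n]}|p|$. Expansion in Legendre polynomials gives
$$\|p_y\|^2/(n+1)^2\le\mathcal E(y)\le1+\|p_y\|^2. \tag{1}$$
The interval in [Seg24] extends one cell beyond the first point. We prove our upper bounds on $[-1,n]$, so that convention is covered too.

**Definition 2.0.1.** *Write a periodic sequence $s:\mathbb Z\to A$ as a finite sum $s_j=\sum_\zeta\hat s(\zeta)\zeta^j$ over roots of unity. Set*
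$$\rho(s)=\max\Big(1,\ \max_{\hat s(\zeta)\ne0}|1-\zeta|\Big),\qquad B(y,s)=\max\Big(\rho(s)^n,\ \max_{j:\,y_j\ne s_j}\binom nj\Big),$$
*where an empty maximum is $0$. Let $B(y)$ be the minimum of $B(y,s)$ over all such $s$ of period at most $n$.*

Thus $B(y,s)$ charges for the highest frequency of the pattern $s$ and for the most central departure from it.

**Theorem 2.1.** *Uniformly over $y\in A^{n+1}$,*
$$\log\mathcal E(y)=2\log B(y)+o(n). \tag{2}$$
*Moreover, for each $\epsilon\in(0,4)$ there is a constant $C=C(A,\epsilon)$ with the following property. If $n\ge C$ and $\mathcal E(y)\le(4-\epsilon)^n$, then $y$ agrees on $|j-n/2|\le n/C$ with a sequence $s$ of period at most $C$, and*
$$n^{-C}B(y,s)^2\le\mathcal E(y)\le n^CB(y,s)^2. \tag{3}$$

We first prove three lemmas. Let $\omega(x)=x(x-1)\cdots(x-n)$, so that $\omega'(j)=(-1)^{n-j}j!\,(n-j)!$.

The first lemma uses the **Szegő–Helson theorem** [BSW17, Theorem 4 and its proof]. Given $A$ and $\sigma>0$, there is an integer $q\ge1$ with this property: if $\xi:\mathbb Z\to A$ and the distribution $\sum_u\xi_ue^{\mathrm iu\theta}$ vanishes on $|\theta-\pi|<\sigma$, then $\xi$ has period $q$. (The reference bounds the period, and we take the factorial of that bound.)

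**Lemma 2.1.** *For each $\epsilon>0$ there are $\gamma\in(0,1/2)$ and $q\geq 1$ such that, for large $n$, every $y\in A^{n+1}$ with $\|p_y\|\le2^ne^{-\epsilon n}$ satisfies $y_{j+q}=y_j$ for all $|j-n/2|\le\gamma n$.*

*Proof.* Put $w_j=2^{-n}\binom nj$, with $w_j=0$ outside $[0,n]$, and $a_j=(-1)^jw_jy_j$. Let
$$W=\{j\in\mathbb Z:|j-n/2|\le n/20\},\qquad \Omega=\{z\in\mathbb C:|z-n/2|\le n/4\}.$$
Let $m=\lfloor\tau n\rfloor$, where $\tau\le1/100$ will be chosen small in terms of $\epsilon$. We claim that, for large $n$, every $\phi$ analytic on $\Omega$ satisfies
$$\Big|\sum_{j\in W}a_j\phi(j)\Big|\le3Me^{-m}\max_\Omega|\phi|. \tag{4}$$

Lagrange's formula reads
$$\sum_{j=0}^n\frac{a_j}{x-j}=(-1)^n2^{-n}\frac{n!\,p_y(x)}{\omega(x)}.$$
Evaluate it at $t_i=i-\frac12$ for $1\le i\le m$, where $|\omega(t_i)|\ge\frac14(i-1)!\,(n-i)!$. Hoeffding's inequality gives $\sum_{j\notin W}w_j\le2e^{-n/200}$. Hence
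$$\Big|\sum_{j\in W}\frac{a_j}{t_i-j}\Big|\le\beta:=4n\binom nme^{-\epsilon n}+4Me^{-n/200}.$$

Assume $\max_\Omega|\phi|\le1$. Let $D(z)=\prod_i(z-t_i)$, and let $P$ be the Taylor polynomial of degree $m-1$ of $\phi D$ at $n/2$. We have $|D|\le(3n/4)^m$ on $\Omega$ and $|D|\ge(0.44n)^m$ on $W$. Cauchy's estimates give $|P(t_i)|\le(2n)^m$ and
$$\Big|\phi(j)-\frac{P(j)}{D(j)}\Big|\le\frac54\Big(\frac{0.15}{0.44}\Big)^m\le2e^{-m}\qquad(j\in W).$$
Expand $P/D$ in partial fractions. Since $\sum_i1/|D'(t_i)|=2^{m-1}/(m-1)!$, we get
$$\Big|\sum_{j\in W}a_j\frac{P(j)}{D(j)}\Big|\le\frac{(4n)^m}{(m-1)!}\,\beta .$$
Both $(4n)^m/(m-1)!$ and $\binom nm$ are at most $\exp(O(n\tau\log(1/\tau)+\log n))$. So for small $\tau$ and large $n$, the right side is at most $e^{-m}$. As $\sum|a_j|\le M$, this proves (4).

Next we shift the window. For an integer $h\ge0$, the ratio $w_{j-h}/w_j$ is the value at $j$ of
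$$\psi_h(z)=\prod_{i=0}^{h-1}\frac{z-i}{n-z+1+i}.$$
For $h<0$, use $\psi_h(z)=\psi_{|h|}(n-z)$. Let $\sigma=\tau/4$, $|h|\le\sigma n$ and $|\theta-\pi|\le\sigma$. On $\Omega$, the function $\phi(z)=\psi_h(z)e^{\mathrm i(\theta-\pi)z}$ is bounded by $3^{|h|}e^{\sigma n/4}\le e^{\tau n/2}$. Apply (4), and use Hoeffding's inequality for the terms outside $W$. For some $c>0$ and all large $n$, this gives
$$\Big|\sum_{j=0}^nw_{j-h}\,y_je^{\mathrm ij\theta}\Big|\le e^{-cn}. \tag{5}$$

Take $q$ from the Szegő–Helson theorem, and put $\gamma=\sigma/2$. Suppose the conclusion fails for infinitely many $n$, at a position $k=k(n)$. Pass to a subsequence along which $y_{k+u}\to\xi_u\in A$ for every $u\in\mathbb Z$. Then $\xi_q\ne\xi_0$.

With $\nu=\lfloor n/2\rfloor$, consider
$$\sum_{u=-k}^{n-k}\frac{w_{\nu+u}}{w_\nu}\,y_{k+u}e^{\mathrm iu\theta}.$$
Its coefficients are bounded by $M$ and tend to $\xi_u$, so it converges to $\sum\xi_ue^{\mathrm iu\theta}$ as a distribution. By (5) with $h=k-\nu$, and since $w_\nu\ge1/(n+1)$, it tends uniformly to zero on $|\theta-\pi|\le\sigma$. So $\xi$ has period $q$, a contradiction. □

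The second lemma shows that departures from the pattern cannot cancel by more than a polynomial factor. We test against a peaked polynomial, an idea familiar from Borwein, Erdélyi and Kós [BEK99].

**Lemma 2.2.** *Fix $q\ge0$, $\gamma\in(0,1/2)$ and $M\ge1$. There is a constant $C$ such that the following holds for $n\ge C$. Let $f$ be a real polynomial of degree at most $n+q$. Suppose that $|f(j)|\in\{0\}\cup[1,M]$ for $j=0,\dots,n$, and that $f(j)=0$ whenever $|j-n/2|\le\gamma n$. Then $\|f\|\ge n^{-C}\binom nk$ for every $k\in\{0,\dots,n\}$ with $f(k)\ne0$.*

*Proof.* It suffices to treat the $k$ closest to $n/2$ with $f(k)\neq0$. By reflection, assume $k<(1/2-\gamma)n$. Fix $\lambda_1,\lambda$ with
$$\frac{1-2\gamma}{1+2\gamma}<\lambda_1<\lambda<1.$$

The sequences $(\lambda^uG(u))_{u\ge0}$, with $G$ a polynomial, are dense in $\ell^1$. Indeed, if a bounded sequence $(b_u)$ annihilates them, then $\sum b_uz^u$ vanishes to infinite order at $\lambda$, and so is zero. Approximating $(1,0,0,\dots)$ and normalizing, we obtain a polynomial $G$, independent of $n$, with
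$$G(0)=1,\qquad\sum_{u\ge1}\lambda^u|G(u)|\le\frac1{4M}.$$

Put $b=\deg G+1$ and $m=2b+q$. Fix distinct $t_1,\dots,t_m\in[1/4,3/4]$, and set
$$D(x)=\prod_i(x-t_i),\qquad P(x)=G(k-x)\Big(\frac{n-k-x}{n-2k}\Big)^b.$$
The function $fP/(\omega D)$ is $O(x^{-2})$ at infinity, so its residues sum to zero:
$$\sum_{j=0}^n(-1)^{n-j}\binom nj\frac{f(j)P(j)}{D(j)}=-\sum_{i=1}^m\frac{n!\,f(t_i)P(t_i)}{\omega(t_i)D'(t_i)}. \tag{6}$$
Since $|\omega(t_i)|\ge\frac3{16}(n-1)!$ and $P(t_i)=O(n^{b-1})$, the right side is $O(n^b\|f\|)$.

For the left side, put $v_j=\binom nj/|D(j)|$. For large $n$ and $1\le j\le k$,
$$\frac{v_{j-1}}{v_j}\le\frac j{n-j+1}\Big(1+\frac8j\Big)^m\le\lambda_1,$$
as one sees by treating $j\le\sqrt n$ and $j>\sqrt n$ separately. The terms on the left of (6) fall into four groups.

- The term $j=k$ has modulus at least $v_k$.
- The terms with $k<j<n-k$ vanish.
- For $j=k-u$ with $u\geq1$, the modulus is at most $Mv_k\lambda_1^u|G(u)|e^{bu/(2\gamma n)}$. For large $n$ this is at most $Mv_k\lambda^u|G(u)|$, so these terms total at most $v_k/4$.
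- For $j=n-k+u$ with $u\ge0$, we have $v_j\le v_{k-u}\le\lambda^uv_k$ and $P(j)=O(u^b/n)$. These terms total $O(v_k/n)$.

The left side therefore has modulus at least $v_k/2\ge\binom nk/(2n^m)$. □

The third lemma treats exactly periodic labels. It is a quantitative form, for sums of sinusoids, of the six-points-per-wavelength rule [TW91].

**Lemma 2.3.** *Let $s:\mathbb Z\to A$ have period $q$, and let $p_s$ interpolate $s_0,\dots,s_n$. Then $|p_s|\le3Mq(n+1)\rho(s)^n$ on $[-1,n]$. If $\rho(s)>1$, there is $C=C(s)$ such that $\|p_s\|\ge n^{-C}\rho(s)^n$ for $n\ge C$.*

*Proof.* Let $\rho=\rho(s)$ and $\hat s(\zeta)\ne0$. The interpolant of $\zeta^j$ is $p(x)=\sum_{i=0}^n\binom xi(\zeta-1)^i$. This is bounded by $(n+1)\rho^n$ on $[-1,0]$, and Pascal's rule gives
$$p(x+1)=\zeta p(x)-(\zeta-1)^{n+1}\binom xn .$$
Since $|\binom xn|\le1$ on $[-1,n]$, iteration gives $|p|\le3(n+1)\rho^n$ there. Summing over $\zeta$ proves the upper bound.

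For the lower bound, let $C$ denote constants depending on $s$. Periodicity gives
$$p_s(x+q)-p_s(x)=\binom x{n-q+1}Q(x),\qquad\deg Q<q.$$
On $[1/4,3/4]$ the binomial factor has modulus at least $3/(16n^2)$, so $|Q|\le11n^2\|p_s\|$ there. As $Q$ has bounded degree, $|Q|\le n^C\|p_s\|$ on $[0,n]$. Evaluating at $x=j-q$ yields
$$|p_s(j)-s_j|\le n^C\|p_s\|\qquad(n<j\le n+q).$$

Let $\Delta$ be the forward difference. For $0\le k<q$ we have $\Delta^{n+1}s(k)=\Delta^{n+1}(s-p_s)(k)$. Only the indices $n<j\le n+q$ contribute to the right side, with binomial coefficients at most $(n+1)^q$. So the periodic sequence $\Delta^{n+1}s$ is bounded by $n^C\|p_s\|$. The same bound holds for its Fourier coefficients $\hat s(\zeta)(\zeta-1)^{n+1}$. Now take $\zeta$ with $\hat s(\zeta)\neq 0$ and $|\zeta-1|=\rho$. □

*Proof.* (of Theorem 2.1)

The Lagrange basis polynomials satisfy
$$|\ell_j(x)|=\binom nj\frac1{n!}\prod_{i\ne j}|x-i|\le(n+1)\binom nj\qquad(-1\le x\le n).$$
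Hence, on that interval,
$$|p_y-p_s|\le2M(n+1)^2\max_{j:\,y_j\ne s_j}\binom nj. \tag{7}$$
With Lemma 2.3, this gives $|p_y|\le5M(n+1)^2B(y,s)$ for every $s$ of period at most $n$. The upper bounds in (2) and (3) follow.

Now suppose that $\mathcal E(y)\le(4-\epsilon)^n$. By (1), Lemma 2.1 applies and supplies $q$ and $\gamma$. Let $s$ be the $q$-periodic continuation of the central labels.

If $y$ differs from $s$, let $k$ be a position of disagreement closest to $n/2$. By reflection, assume $k<n/2$. The polynomial $f(x)=p_y(x+q)-p_y(x)$ satisfies $f(k)=s_k-y_k\ne0$, and it is bounded by $2\|p_y\|$ on $[0,n-q]$. Apply Lemma 2.2 with $n-q$, $\gamma/2$ and $2M$ in place of $n$, $\gamma$ and $M$. Since $\binom{n-q}k\ge n^{-q}\binom nk$, we obtain
$$\max_{j:\,y_j\ne s_j}\binom nj\le n^C\|p_y\|.$$
This also holds trivially if $y$ and $s$ agree everywhere.

By (7), it follows that $\|p_s\|\le n^C\|p_y\|$ for a larger $C$. Lemma 2.3 then gives $\rho(s)^n\le\max(1,n^C\|p_y\|)$. The constant is uniform because only finitely many sequences $s$ have period $q$. Together with (1), this proves (3).

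Finally, $B(y)\le2^n$ always. So any $y$ with $\mathcal E(y)>(4-\epsilon)^n$ has $\mathcal E(y)\ge(1-\epsilon/4)^nB(y)^2$. Combining this with (3) and letting $\epsilon\to0$ proves (2). □

For integer labels, the periodic patterns have a discrete set of growth rates below $4$. Write $H(t)=-t\log t-(1-t)\log(1-t)$.

**Corollary 2.2.**

1. *As $s$ ranges over periodic integer sequences, the values of $\lim_n\mathcal E(s_0,\dots,s_n)^{1/n}$ are exactly $4$ and the numbers $4\cos^2(\pi/h)$, $h=3,4,5,\dots$*
2. *Let $A\subset\mathbb Z$. A sequence of labellings has $\mathcal E=e^{o(n)}$ if and only if each agrees, outside its first and last $o(n)$ positions, with some pattern $a+b\cos(\pi j/3)+c\sin(\pi j/3)$. If $|A|=2$, the pattern must be constant.*
3. *Let the labels be iid from a fixed law on $A$ whose largest atom is $\pi_*<1$. For $0<t<1/2$,*
$$\mathbb P\big(\mathcal E(y)\le e^{2H(t)n}\big)=\pi_*^{(1-2t)n+o(n)}.$$

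*Proof.* (1) By Lemma 2.3 the limit is $\rho(s)^2$. The set of $\zeta$ with $\hat s(\zeta)\ne0$ is closed under Galois conjugation. If $-\zeta$ has order $h$, the maximum of $|1-\zeta'|$ over the conjugates $\zeta'$ is $2|\cos(\pi/h)|$. The integer sequences $s_j=\sum_{\zeta'}(\zeta')^j$ attain all the listed values.

(2) By Theorem 2.1 and part 1, subexponential growth is equivalent to agreement, outside $o(n)$ end positions, with some $s$ having $\rho(s)=1$. This allows only $h=2,3$, that is, $\zeta\in\{1,e^{\pm\mathrm i\pi/3}\}$. The mean-zero part $u$ of such an $s$ satisfies $u_{j+3}=-u_j$ and $u_j+u_{j+2}+u_{j+4}=0$. If it takes at most two values, it must vanish.

(3) By (3) in Theorem 2.1, the event forces agreement with one of boundedly many patterns on $(1-2t-o(1))n$ central positions. Conversely, fix $0<t'<t$. For large $n$, the event holds whenever all labels in $[t'n,(1-t')n]$ equal the most likely value. Let $t'\to t$. □

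For example, the Thue–Morse sequence never repeats a block three times in a row, so its size is $4^{n+o(n)}$. Noiseless samples of $f(x)=x$ rounded to one decimal are constant on $(0.45,0.55)$ and change at its ends. Their size is $e^{2H(0.45)n}$ up to a polynomial factor, where $e^{2H(0.45)}\approx3.96$.

## 3 Randomly sampled points

Now let $x_1,x_2,\dots$ be iid from a distribution $\mu$ on $[0,1]$. For $y\in A^n$, let $p_y=\hat f_y$ interpolate $(x_i,y_i)$ for $i\le n$, and write $\|p\|=\max_{[0,1]}|p|$. Inequality (1) still holds. Define
$$U(z)=-\int\log|z-t|\,d\mu(t),\qquad g(x)=U(x)-\min_{[0,1]}U.$$

A **label change** is the midpoint of two neighbouring sample points that have different labels. Let $\Gamma(y)$ be the largest value of $g$ at a label change, with $\Gamma(y)=0$ for constant $y$.

**Theorem 3.1.** *Let $A$ be finite, and suppose that $\mu$ has a density on $[0,1]$ lying between constants $\kappa_0>0$ and $\kappa_1<\infty$. Then, almost surely,*
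$$\max_{y\in A^n}\Big|\frac1n\log\mathcal E(y)-2\Gamma(y)\Big|\longrightarrow0.$$

We begin with some standard estimates. If $|z-w|\le r\le1/2$, then
$$\big|\log|z-t|-\log|w-t|\big|\le\log\Big(1+\frac r{|z-t|}\Big)+\log\Big(1+\frac r{|w-t|}\Big).$$
Integrating against the bounded density gives
$$|U(z)-U(w)|\le Cr\log(1/r). \tag{8}$$

Call the sample **regular** if its points are at least $n^{-4}$ apart and every interval $J$ contains $n\mu(J)$ points up to an error of at most $n^{2/3}$. Almost surely the sample is regular for all large $n$. This follows from a union bound over pairs, the Dvoretzky–Kiefer–Wolfowitz inequality, and Borel–Cantelli. The gaps of a regular sample have length $O(n^{-1/3})$.

Let $\nu$ be a restriction of $\mu$, with potential $U_\nu$. Suppose a finite set $T\subset[0,1]$ satisfies $|\#(T\cap J)-n\nu(J)|\le3n^{2/3}$ for all intervals $J$. Then, uniformly for $|z|\le2$,
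$$\sum_{t\in T}\log|z-t|\le-nU_\nu(z)+o(n), \tag{9}$$
with equality up to $o(n)$ when $\operatorname{dist}(z,T)\ge n^{-5}$. To see this, replace the logarithm by $\log\max(|z-t|,n^{-5})$. This changes its integral by $O(n^{-5})$. The new function of $t$ has supremum norm and total variation $O(\log n)$, so integration by parts gives an error $O(n^{2/3}\log n)$.

The next lemma uses the Rolle argument from the proof of the Chebyshev–Markov–Stieltjes inequalities.

**Lemma 3.1.** *Let the sample be regular, let $y$ be nonconstant, and let $\xi$ be a label change with $g(\xi)=\Gamma(y)$. Then, uniformly in the sample, in $y$ and in $|z|\le2$,*
$$|p_y'(z)|\le\exp\big(n(U(\xi)-U(z))+o(n)\big).$$

*Proof.* For a label change $\xi'$, let $h$ interpolate the labels $0$ to the left of $\xi'$ and $1$ to the right. By Rolle's theorem, $h'$ vanishes once in each of the $n-2$ gaps not containing $\xi'$. These zeros form a set $T$, and counting degrees gives $h'(z)=c\prod_{t\in T}(z-t)$. Estimate (9) applies to $T$ with $\nu=\mu$.

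On the remaining gap, $h'$ has constant sign and integral $1$. The middle third of that gap has length at least $n^{-4}/3$ and is at least that far from $T$. So the equality case of (9) gives $|c|\le e^{nU(\xi')+o(n)}$. Using (9) again,
$$|h'(z)|\le e^{n(U(\xi')-U(z))+o(n)}.$$
Finally, $p_y'$ is a sum of at most $n$ such derivatives, with coefficients bounded by $2M$, and $U(\xi')\le U(\xi)$ for each. □

We also use two classical inequalities.

- **Remez** [BE95, §5.1]. For a real polynomial $Q$ and a set $E\subset[0,1]$ of measure $|E|>0$, we have $\|Q\|\le(4/|E|)^{\deg Q}\sup_E|Q|$.
- **Cartan** [Lev64, Ch. I, Theorem 11]. Let $F$ be analytic with $|F|\le e^L$ on $|z-z_0|\le2eR$, and let $F(z_0)=1$ and $0<\theta\le1$. Then $\log|F|\ge-(2+\log\frac{3e}{2\theta})L$ on $|z-z_0|\le R$, outside discs whose radii sum to at most $4\theta R$.

*Proof.* (of Theorem 3.1)

Integrating Lemma 3.1 gives $\|p_y\|\le M+e^{n\Gamma(y)+o(n)}$. This proves the upper bound.

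For the lower bound, fix $\epsilon>0$. Call $y$ *bad* if $\Gamma(y)>\epsilon$ and $\|p_y\|\le e^{n(\Gamma(y)-\epsilon)}$. By (1) and $\mathcal E\ge1$, it suffices to show that almost surely there is no bad labelling for large $n$. There are $|A|^n$ labellings to exclude, and we will gain the necessary probability by combining many scales around one label change.

Put $r_k=2^{-k}$. We will choose $k_0$ large in terms of $\mu,A,\epsilon$, then $k_1>k_0$, and finally take $n$ large.

*Step 1: a class containing the bad interpolants.* Let $a\in[0,1]$ be a multiple of $r_{k_1}$. Define $\mathcal P_a$ as the set of real polynomials $p$ of degree less than $n$ such that:

- (i) $\|p\|\le e^{n(g(a)-\epsilon/2)}$;
- (ii) $|p(z)|\le e^{Knkr_k}$ whenever $|z-a|\le12r_k$ and $k_0\le k\le k_1$;
- (iii) $\operatorname{dist}(p(z_0),A)\ge1/2$ for some real $z_0$ with $|z_0-a|\le r_{k_1}$.

Here $K$ is a sufficiently large constant depending only on $\mu$.

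Suppose the sample is regular and $y$ is bad. Take $\xi$ as in Lemma 3.1, and choose $a$ with $|a-\xi|\le r_{k_1}/2$. We check that $p_y\in\mathcal P_a$. Condition (i) follows from continuity of $g$. For (ii), integrate Lemma 3.1 from a sample point next to $\xi$ and use (8). Condition (iii) follows from the intermediate value theorem in the gap containing $\xi$, since distinct elements of $A$ differ by at least $1$.

*Step 2: the outer points nearly determine the polynomial.* Let $I=[a-r_{k_0},a+r_{k_0}]\cap[0,1]$. Suppose that $p,p^*\in\mathcal P_a$ agree at all points of a regular sample outside $I$. We claim that
$$|p-p^*|\le e^{-\epsilon n/4}\quad\text{on }I. \tag{10}$$

Write $p-p^*=\omega_IQ$, where $\omega_I(x)=\prod_{x_i\notin I}(x-x_i)$. Regularity gives $\deg Q\le3\kappa_1r_{k_0}n$.

Put $\eta=\epsilon/40$, and fix an interval $J\subset[0,1]$ of positive length on which $g\le\eta$. Let $\nu$ be the restriction of $\mu$ to the complement of $I$. For large $k_0$, uniformly in $a$, we have
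$$|U_\nu-U|\le\eta\ \text{ on }[0,1],\qquad U\ge U(a)-\eta\ \text{ on }I,\qquad(8/|J|)^{3\kappa_1r_{k_0}}\le e^\eta.$$

By (9), $|\omega_I|\ge e^{-n(\min U+3\eta)}$ on at least half of $J$. Condition (i) and the Remez inequality therefore give
$$\|Q\|\le2e^{n(U(a)-\epsilon/2+4\eta)}.$$
On $I$, (9) gives $|\omega_I|\le e^{-n(U(a)-3\eta)}$. The product of these two bounds is $2e^{-n(\epsilon/2-7\eta)}$, which proves (10).

*Step 3: few positions are available for the inner points.* For $p^*\in\mathcal P_a$ and $k_0\le k\le k_1$, let
$$Z=\{x\in I:\operatorname{dist}(p^*(x),A)\le e^{-\epsilon n/4}\},\qquad S_k=\{x\in[0,1]:r_k/2<|x-a|\le r_k\}.$$
Take $z_0$ from (iii). For each $\alpha\in A$, apply Cartan's inequality with
$$F=\frac{p^*-\alpha}{p^*(z_0)-\alpha},\qquad R=2r_k,\qquad L=2Knkr_k,\qquad\theta=\exp\Big(-\frac{\epsilon}{20Kkr_k}\Big).$$
Its hypothesis follows from (ii) and (iii), since $4e+1<12$.

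For large $k_0$ we have $(2+\log\frac{3e}{2\theta})L<\epsilon n/5$. On the other hand, $|F|\le2e^{-\epsilon n/4}$ wherever $|p^*-\alpha|\le e^{-\epsilon n/4}$. So $Z\cap S_k$ is covered by the exceptional discs, and it has length at most $16|A|\theta r_k$. Since $\mu(S_k)\ge\kappa_0r_k/2$, for large $k_0$ we get
$$\frac{\mu(Z\cap S_k)}{\mu(S_k)}\le\frac{32|A|\kappa_1}{\kappa_0}\,\theta\le\exp\Big(-\frac{\epsilon}{40Kkr_k}\Big). \tag{11}$$

*Step 4: the union bound.* Fix $a$ and $y\in A^n$. Consider the event that the sample is regular and $p_y\in\mathcal P_a$.

Condition on which sample points lie in $I$, on which lie in each $S_k$, and on the positions of those outside $I$. If the event is still possible, choose one outcome in it and call its interpolant $p^*$. The corresponding set $Z$ is now fixed. By regularity of that outcome, each $S_k$ contains at least $\kappa_0r_kn/4$ sample points.

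By (10), the event can occur only if every sample point in $I$ lies in $Z$. Conditionally, these points are independent, and those in $S_k$ have the normalized law $\mu|_{S_k}$. By (11), the conditional probability of the event is at most
$$\prod_{k=k_0}^{k_1}\exp\Big(-\frac\epsilon{40Kkr_k}\cdot\frac{\kappa_0r_kn}4\Big)=\exp\Big(-\frac{\epsilon\kappa_0n}{160K}\sum_{k=k_0}^{k_1}\frac1k\Big).$$

The harmonic series diverges, so we can choose $k_1$ to make this at most $(2|A|)^{-n}$. Sum over the $|A|^n$ labellings and the boundedly many values of $a$. By Step 1, the probability that the sample is regular and has a bad labelling is $O(2^{-n})$. Borel–Cantelli, applied along a sequence $\epsilon\to0$, completes the proof. □

In both theorems $A$ is fixed as $n$ grows. Theorem 3.1 does not cover unbounded densities such as the arcsine density. Within these limits, we can draw two further conclusions.

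- For $\mu$ as in Theorem 3.1, the exponent in [Seg24] is $\delta=\int U\,d\mu-\log4$. The arcsine average of $U$ is $\log4$, so $\max g\ge\delta$. Thus, almost surely, every labelling with a change within $o(1)$ of a maximum point of $U$ has size at least $e^{2\delta n-o(n)}$, twice that exponent.
- For uniform $\mu$ we have $g=H$. The repeating pattern $1,1,0,-1,-1,0$ has polynomial size at evenly-spaced points. At the ordered points of a uniform random sample, it almost surely has size $4^{n+o(n)}$.
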